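\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\Riid}{\mathfrak{R}^{\mathrm{iid}}}
\newcommand{\ind}{\mathbf{1}}

\title{Learn, then correct: near-minimax decisions\\ in heterogeneous environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

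\begin{document}
\maketitle

\begin{abstract}
How much regret is unavoidable when the future distribution differs from those that generated the data, and which policies attain it? Besbes, Ma and Mouchtaki answered this question for three classical problems, with unlimited data and known heterogeneity. We answer it, up to logarithmic factors, for general bounded stochastic optimization problems and all convex models of heterogeneity. These include balls of integral probability metrics, $\phi$-divergences and Wasserstein distances. Our main result is that each problem has a \emph{correction map} on decisions, which does not depend on the data and turns any good decision for the past into a near-minimax decision for the future. It follows that the finite-sample minimax regret is governed by the i.i.d.\ minimax regret plus a two-point quantity, the largest second difference of the optimal value along an admissible shift. This characterization loses one logarithm, and the loss is unavoidable. When the radius is unknown and the metric is one of a fixed list, we show that a one-parameter family of corrected policies matches every policy, at all radii and for all listed metrics at once, up to polylogarithmic factors.
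\end{abstract}

\section{Introduction}

A decision-maker who uses historical data faces two sources of error: the sample is finite, and the future may not resemble the past. \citet{BMM} model the second by letting each sample come from its own unknown distribution, within distance $\epsilon$ of the future one. They show that the effect depends sharply on the problem and the distance. Sample Average Approximation (SAA) is rate-optimal for the newsvendor problem. For pricing under the Wasserstein distance, it can lose all the revenue however small $\epsilon$ is.

Where SAA fails, they use a remedy tailored to the problem: lower the price, postpone the purchase of skis, or cap the rental period. Each remedy is then matched, or nearly matched, by a lower bound built from two distributions. Their concluding section asks for general policies, for finite-sample results, and for policies that need not know the type of heterogeneity.

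Two features of these examples look like accidents of one-dimensional problems. The remedies use only the SAA \emph{decision} and never return to the data, and two distributions suffice for the lower bounds. We prove that, up to a logarithm, both features are general.

\subsection{Framework description}

\noindent\textbf{Framework (Section~\ref{sec:models}).} A decision $x$ earns a reward $g(x,\xi)\in[0,1]$. We write $\opt(\mu)$ for the best expected reward under $\mu$ and $\Reg(x,\mu)$ for the shortfall of $x$. Heterogeneity is described by a convex set $\cE$ of pairs $(\mu,\nu)$ of future and past distributions, such as $\{d(\mu,\nu)\le\epsilon\}$.

\smallskip
\noindent\textbf{Performance measure (Section~\ref{sec:perf}).} We study the minimax expected regret $\R^*_n(\cE)$ with $n$ samples. We compare it with its i.i.d.\ counterpart $\Riid_n$ and with the \emph{two-point modulus}
\begin{equation}\label{eq:omega}
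\omega(\cE)=\sup_{(\mu,\nu)\in\cE}\Big\{\frac{\opt(\mu)+\opt(\nu)}{2}-\opt\Big(\frac{\mu+\nu}{2}\Big)\Big\}.
\end{equation}

\subsection{Contributions}

\subsubsection{A data-independent correction for general problems (Section~\ref{sec:reduction})}
Theorem~\ref{thm:main} gives a map $T$ from decisions to randomized decisions such that
\[
\Reg(T(x),\mu)\le 2\,\Reg(x,\nu)+C\,\omega(\cE)\log m\qquad\text{for all $x$ and all $(\mu,\nu)\in\cE$.}
\]
Here $m\ge1/\omega(\cE)$ is any sample size at which the bias of the SAA value is at most $\omega(\cE)$. No policy has worst-case regret below $\omega(\cE)$, even if it knows $\nu$. Robustness can therefore be separated from learning: one may ignore the shift, learn by any method, and correct the output afterwards.

\subsubsection{Minimax regret with finite samples (Section~\ref{sec:minimax})}
Theorem~\ref{thm:minimax} shows that $\R^*_n(\cE)\ge\max\{\Riid_n,\omega(\cE)\}$ and
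\[
\R^*_{4n}(\cE)\le C\log(2n)\,\big(\Riid_n+\omega(\cE)\big)+1/n .
\]
The logarithm cannot be removed. The empirical distribution is not required to converge in the distance $d$. The result thus covers total variation and relative entropy, and the slow Wasserstein convergence of empirical measures in high dimension plays no role.

\subsubsection{Unknown radius and type of heterogeneity (Section~\ref{sec:adapt})}
Without knowledge of $\epsilon$, performance at different radii must be traded off. Theorem~\ref{thm:adapt} determines this tradeoff up to polylogarithmic factors. It has a single degree of freedom, the regret $r$ that one accepts on i.i.d.\ data. Given $r$, one corrected policy is nearly optimal at every radius and for every distance in a fixed finite list.

\subsection{Further related work}

\noindent\textbf{Connection to robust mechanism design.} Discounting prices to absorb small errors in valuations is an idea usually credited to Nisan; see \citet{BBHM}, \citet{MP} and \citet{BCD}. These transformations, like the cap of \citet{DKTVZ} for ski-rental, rely on the structure of the objective. They are the prototypes of our correction map.

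\smallskip
\noindent\textbf{Connection to robust regret optimization.} Minimizing worst-case regret over an ambiguity set is studied by \citet{AZ} and \citet{FB}. \citet{BMM} prove that this policy is essentially optimal in the large-sample limit when empirical measures converge in $d$, but their argument does not give its regret. \citet{NK} obtain minimax rates for least squares under Wasserstein shifts through an inequality that transfers regret between nearby distributions. The weak modulus of \citet{HK} measures the \emph{worst} target regret among decisions that are good for the source. Our quantities involve the \emph{best} such decision, and the difficulty is to approach it without knowing either distribution.

\smallskip
\noindent\textbf{Connection to adaptation.} Tradeoffs across radii or metrics have been studied for pricing by \citet{Feng}, who also gives finite-sample bounds, and for ski-rental by \citet{CD}. Their bounds for these problems carry no extra logarithmic loss, whereas ours apply to general problems. \citet{KVP} propose a different criterion that ranges over all sizes of the uncertainty set.

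\smallskip
\noindent\textbf{Connection to moduli of continuity and smoothness.} Two-point bounds are known to be tight for linear functionals over convex classes \citep{DL}, and \citet{Yata} uses hardest one-dimensional subproblems in binary treatment choice. Whitney-type inequalities bound the distance from a function to the affine functions by its second differences, with a constant logarithmic in the dimension \citep{BK,KP}. In our setting $\opt$ may be far from affine, since only its second differences along admissible shifts are small. Our proof uses probabilistic bisection \citep{Horstein,BZ}. The two resampling lemmas in Appendix~\ref{app:minimax} develop an argument of \citet{SSSS}.

\subsection{Preliminaries}
\noindent\textbf{Notation.} We write $\Delta(A)$ for the Borel probability measures on $A$, $\delta_a$ for a point mass, and $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant whose value may change. Proofs are in the appendix.

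\section{Problem formulation}

The outcome space $\Xi$ is Polish, $\cP=\Delta(\Xi)$, and the decision space $\X$ is a compact metric space. The reward $g:\X\times\Xi\to[0,1]$ is Borel, and upper semicontinuous in $x$. No continuity in $\xi$ is assumed. After rescaling, this covers the newsvendor, pricing and ski-rental problems on bounded supports. For $\rho\in\Delta(\X)$ and $\mu\in\cP$, let
\[
\G(\rho,\mu)=\iint g\,d\rho\,d\mu,\qquad \opt(\mu)=\max_{x\in\X}\G(x,\mu),\qquad \Reg(\rho,\mu)=\opt(\mu)-\G(\rho,\mu).
\]
We identify $x$ with $\delta_x$ and extend $\G(\rho,\cdot)$ linearly to signed measures. Both $\opt$ and $\Reg(\rho,\cdot)$ are convex.

\subsection{Heterogeneity models}\label{sec:models}

\begin{definition}[Heterogeneity model]
A model is a convex set $\cE\subset\cP\times\cP$ that contains $(\nu,\nu)$ for every $\nu\in\cP$ and is Borel or, more generally, analytic. A function $d$ is a discrepancy if $\cE_d(\epsilon)=\{(\mu,\nu):d(\mu,\nu)\le\epsilon\}$ is a model for every $\epsilon\ge0$.
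\end{definition}

Any jointly convex Borel function that vanishes on the diagonal is a discrepancy. Examples are the (Borel) integral probability metrics, the $\phi$-divergences with their arguments in either order, and the transport costs $W_p^p$. Huber contamination, $\{\nu\ge(1-\epsilon)\mu\}$, is a model, and so is any bound on the likelihood ratio. Symmetry is not required.

\subsection{Policies and performance}\label{sec:perf}

A policy $\pi$ maps $(\xi_1,\dots,\xi_n)$ to a randomized decision. Its worst-case regret is
\[
\R_n^\pi(\cE)=\sup\Big\{\E\,\Reg\big(\pi(\xi_1,\dots,\xi_n),\mu\big)\;:\;\xi_i\sim\nu_i\text{ independent},\ (\mu,\nu_i)\in\cE\text{ for all }i\Big\},
\]
and $\R_n^*(\cE)=\inf_\pi\R_n^\pi(\cE)$. When $\cE$ is the diagonal, we call $\R_n^\pi(\cE)$ the \emph{i.i.d.\ regret} of $\pi$ and denote its infimum by $\Riid_n$. Measurability is treated in Appendix~\ref{app:prelim}.

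The expression in \eqref{eq:omega} is the cost of serving two distributions with one decision:
\begin{equation}\label{eq:J}
J(\mu,\nu):=\frac{\opt(\mu)+\opt(\nu)}{2}-\opt\Big(\frac{\mu+\nu}{2}\Big)=\min_{\rho\in\Delta(\X)}\frac{\Reg(\rho,\mu)+\Reg(\rho,\nu)}{2}.
\end{equation}
The minimum is attained by any decision that is optimal for the midpoint, and it is at most $1/2$. We also use the worst-case bias of the SAA value,
\[
\beta_m=\sup_{\mu\in\cP}\big\{\E\,\opt(\hat\mu_m)-\opt(\mu)\big\},
\]
where $\hat\mu_m$ is the empirical measure of $m$ i.i.d.\ draws from $\mu$.

\section{Reduction to learning without shift}\label{sec:reduction}

Suppose we are handed a decision $x$ that is said to be good for the past, and nothing else. We would like to protect against every future whose past makes this claim nearly true. The following convex program does so.

\begin{definition}[Correction map]
Given a model $\cE$ and $\eta\in(0,1]$, the correction $T=T_{\cE,\eta}$ is any measurable selection
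\begin{equation}\label{eq:T}
T(x)\in\argmin_{\rho\in\Delta(\X)}\ \sup_{(\mu,\nu)\in\cE}\big\{\Reg(\rho,\mu)-(1+\eta)\Reg(x,\nu)\big\}.
\end{equation}
\end{definition}

Such a selection exists (Lemma~\ref{lem:meas}). It depends on neither the data nor the sample size. Our main result bounds the value of this program.

\begin{theorem}[Data-independent correction]\label{thm:main}
There is a universal constant $C_0$ such that, for every model $\cE$, every $\eta\in(0,1]$ and every integer $m\ge2$, the map $T=T_{\cE,\eta}$ satisfies
\begin{equation}\label{eq:main}
\Reg(T(x),\mu)\le(1+\eta)\Reg(x,\nu)+\frac{C_0\log m}{\eta}\,\omega(\cE)+\beta_m+\frac1m
\end{equation}
for all $x\in\X$ and $(\mu,\nu)\in\cE$. Conversely, if a map $T'$ and constants $A,B$ satisfy $\Reg(T'(x),\mu)\le A\,\Reg(x,\nu)+B$ for all such $x,\mu,\nu$, then $B\ge\omega(\cE)$.
\end{theorem}

The modulus $\omega(\cE)$ says only that each pair in $\cE$, \emph{once it is known}, admits a good compromise. Theorem~\ref{thm:main} produces one compromise that works for all pairs consistent with $x$. Since \eqref{eq:main} holds for each $x$, it transfers any guarantee available for $\nu$, including fast rates and high-probability bounds. The decision may also have been learned from censored, dependent or bandit data.

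\begin{remark}[First differences]\label{rem:first}
The same map satisfies \eqref{eq:main} with its last three terms replaced by $2\sup_{\cE}|\opt(\mu)-\opt(\nu)|$. This much simpler bound recovers the asymptotic rates that \citet{BMM} achieve for their three problems, with no extra logarithm. However, first differences do not bound the regret from below. They change when a function of $\xi$ alone is added to $g$, although regret does not. For estimating a mean under squared loss and Wasserstein shifts, they have order $\epsilon$ while $\omega$ has order $\epsilon^2$.
\end{remark}

\begin{remark}[Computation]\label{rem:lp}
Let $\X$ and $\Xi$ be finite and let $\cE$ be given by linear inequalities, possibly in auxiliary variables. The supremum in \eqref{eq:T} is the largest, over $y\in\X$, of
\[
\max\big\{\G(y,\mu)-\G(\rho,\mu)-(1+\eta)(s-\G(x,\nu))\;:\;(\mu,\nu)\in\cE,\ s\ge\G(x',\nu)\ \forall x'\in\X\big\}.
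\]
Each of these is a linear program whose objective is affine in $\rho$. Dualizing them turns \eqref{eq:T} into a single linear program of size polynomial in $|\X|$, $|\Xi|$ and the description of $\cE$.
\end{remark}

\noindent\textbf{Proof sketch.} For a random element $\bm\mu$ of $\cP$, let
\[
V(\bm\mu)=\E\,\opt(\bm\mu)-\opt(\E\bm\mu)=\min_\rho\E\,\Reg(\rho,\bm\mu)
\]
be the value of learning $\bm\mu$ before acting. By the minimax theorem, it is enough to show that information about the future is never worth much more than information about the past.

\begin{proposition}[Comparison of values of information]\label{prop:voi}
For every finitely supported random pair $(\bm\mu,\bm\nu)$ in $\cE$, every $\eta\in(0,1]$ and every $m\ge2$,
\[
V(\bm\mu)\le(1+\eta)V(\bm\nu)+\frac{C_0\log m}{\eta}\,\omega(\cE)+\beta_m+\frac1m .
\]
\end{proposition}

We first compare the values of a single noisy bit. As the posterior moves along a segment, the optimal decision changes. We show that the resulting change in its exposure to the shift $\mu-\nu$ is paid for by the curvature of $\opt$ along the segment. The total curvature can be large near the endpoints, so we randomize the noise level, and an integration by parts bounds the average curvature by the value of the bit itself. Sampling then reduces a general prior to $m$ scenarios at cost $\beta_m$, and $O(\log m)$ noisy bits identify one of them. The values of successive bits telescope, so the factor $1+\eta$ is paid only once.

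\section{Minimax regret with finite samples}\label{sec:minimax}

\subsection{Corrected SAA and the general characterization}

Let $\hat\nu_n$ be the empirical measure of independent draws $\xi_i\sim\nu_i$ and let $\bar\nu=\frac1n\sum_i\nu_i$. We say that the problem has \emph{complexity} $D\ge1$ if $\E\sup_x\G(x,\hat\nu_n-\bar\nu)\le\sqrt{D/n}$ for all $n$ and all $\nu_1,\dots,\nu_n$. By standard symmetrization bounds, one can take $D$ of the order of $\log|\X|$ or of the pseudo-dimension of $\{g(x,\cdot)\}_{x\in\X}$.

\begin{corollary}[Corrected SAA]\label{cor:saa}
If the problem has complexity $D$, the policy $\pi$ that applies $T_{\cE,1}$ to the SAA decision satisfies, with $\omega=\omega(\cE)$,
\[
\omega\le\R_n^*(\cE)\le\R^\pi_n(\cE)\le2\sqrt{D/n}+C\,\omega\log(D/\omega).
\]
The last term is read as $0$ when $\omega=0$.
\end{corollary}

For these problems, the asymptotic minimax regret vanishes with the radius if and only if $\omega$ does, and corrected SAA then attains it up to a logarithm. The next result drops the complexity assumption. It covers problems with fast rates and problems that SAA cannot learn.

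\begin{theorem}[Characterization of the minimax regret]\label{thm:minimax}
For every model $\cE$ and every $n\ge1$,
\[
\R_n^*(\cE)\ge\max\{\Riid_n,\omega(\cE)\}\qquad\text{and}\qquad \R^*_{4n}(\cE)\le C\log(2n)\,\big(\Riid_n+\omega(\cE)\big)+\frac1n .
\]
\end{theorem}

Nature may use a different distribution for each sample and hide the future among many alternatives. Theorem~\ref{thm:minimax} shows that it does almost as well with one of two simple strategies: apply no shift, or announce a single shift and toss a coin to decide whether it occurs. The logarithm is necessary.

\begin{proposition}[The logarithm cannot be removed]\label{prop:log}
For infinitely many $n$, there are a problem and a total variation ball $\cE$ with $\max\{\Riid_n,\beta_n\}\le n^{-1/4}$ and $\omega(\cE)\le2/\log n$, for which the minimax regret is at least $1/2$ at every sample size.
\end{proposition}

In particular, the factor $\log m$ in Theorem~\ref{thm:main} has the optimal order.

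\subsection{Illustrations}

\noindent\textbf{Pricing: failure of SAA and of DRO.} \citet{BMM} put forward distributionally robust optimization (DRO), which maximizes the worst-case reward over randomized decisions, as a candidate for a general rate-optimal policy. Separations between DRO and minimax regret appear in \citet{AZ} and \citet{NK}. A variant of pricing gives a particularly simple one. On $\X=\Xi=[0,1]$, let
\[
g(x,\xi)=\tfrac12\big(x\,\ind\{\xi\ge x\}+\ind\{\xi\le\tfrac12\}\big),
\]
and let all samples equal $1/2$. The price $1/2$ earns at least $1/4$ for every $\xi$. For any other $\rho$, $\lim_{t\downarrow1/2}\G(\rho,\delta_t)=\frac12\E_\rho[x\ind\{x\le\frac12\}]<\frac14$. Hence Wasserstein DRO with any positive radius posts $1/2$, as SAA does. Against $\delta_t$ with $t\uparrow1/2$, both have regret tending to $1/4$. The second term of $g$ cancels in the regret, so the pricing bound of \citet{BMM} gives $\omega=O(\sqrt\epsilon)$. Corrected SAA therefore has regret $O(n^{-1/2}+\sqrt\epsilon\log(1/\epsilon))$.

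\smallskip
\noindent\textbf{Ski-rental: the exact rate.} Consider ski-rental with purchase cost $b$ and horizon $M$, in its original units, under the Kolmogorov distance $d_K$. \citet{BMM} place the asymptotic minimax regret between $b\epsilon/8$ and the bound $O(b\epsilon\log(1/\epsilon))$ of \citet{DKTVZ}. Evaluating the modulus closes this gap for long horizons.

\begin{proposition}[Kolmogorov ski-rental]\label{prop:ski}
If $0<\epsilon<1$ and $M>b\log(1/\epsilon)$, then $\omega(\cE_{d_K}(\epsilon))\ge\frac{b\epsilon}{4}\big(\log(1/\epsilon)-4\big)$. For small $\epsilon$ and such $M$, the asymptotic minimax regret is thus $\Theta(b\epsilon\log(1/\epsilon))$.
\end{proposition}

\section{Unknown heterogeneity: design and analysis}\label{sec:adapt}

The map $T_{\cE,\eta}$ uses the distance and the radius. Some such input is needed: in pricing, a discount protects against large shifts but is wasteful under small ones. We describe this tradeoff through a second two-point quantity.

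\begin{definition}[Two-point frontier]
For $r>0$ and a model $\cE$, let
\[
\Gamma(r,\cE)=\sup_{(\mu,\nu)\in\cE}\ \min\big\{\Reg(\rho,\mu)\;:\;\rho\in\Delta(\X),\ \Reg(\rho,\nu)\le r\big\}.
\]
\end{definition}

This is the regret of a decision-maker who is told both $\nu$ and $\mu$, but must lose at most $r$ if no shift occurs. It can be approached with neither piece of information.

\begin{theorem}[Adaptation to the radius and the metric]\label{thm:adapt}
Let $d_1,\dots,d_L$ be discrepancies and let $r\ge\max\{\Riid_n,1/n\}$.
\begin{enumerate}
\item Every policy $\pi$ with i.i.d.\ regret at most $r$ satisfies $\R_n^\pi(\cE)\ge\Gamma(r,\cE)$ for every model $\cE$.
\item There is a policy $\pi_r$ such that, simultaneously for all $i\in[L]$ and all $\epsilon\ge0$,
\[
\R_{4n}^{\pi_r}\big(\cE_{d_i}(\epsilon)\big)\le CL^2\log^3(2n)\,\Big(r+\Gamma\big(r,\cE_{d_i}(\epsilon)\big)\Big).
\]
It runs an i.i.d.\ policy on a resample of the data and then applies a data-independent map.
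\end{enumerate}
Consequently, for every policy $\pi$ on $n$ samples there is an $r$ such that, for all $i$ and $\epsilon$,
\[
\R_{4n}^{\pi_r}\big(\cE_{d_i}(\epsilon)\big)\le CL^2\log^3(2n)\,\Big(\R_n^\pi\big(\cE_{d_i}(\epsilon)\big)+\frac1n\Big).
\]
\end{theorem}

Theorem~\ref{thm:adapt} answers, up to logarithms, the question of whether one policy can perform well across types of heterogeneity. Take a policy designed for Kolmogorov shifts, one for Wasserstein shifts and one for relative entropy, each with i.i.d.\ regret at most $r$. Then $\pi_r$ matches each of them in its own model at every radius, up to an additive $r$ and a polylogarithmic factor. At this precision, a fixed number of metrics conflict with one another only through $r$.

\smallskip
\noindent\textbf{Proof sketch.} A shift under which regret $2^\ell r$ is acceptable can be diluted, by letting it occur with probability $2^{-\ell}$. The diluted shifts form a model with modulus $O(r)$. There are $N=O(L\log(2n))$ such models, and we compose their correction maps. The factor $1+\eta$ in Theorem~\ref{thm:main} is essential here: with $\eta=1/N$, the composition multiplies regret by at most $e$.

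\smallskip
The list of metrics cannot be dispensed with, because the loss must grow at least linearly in $L$.

\begin{proposition}[No adaptation to all metrics]\label{prop:L}
For every $L\ge2$ there are a problem and integral probability pseudometrics $d_1,\dots,d_L$ such that, with $r=1/L$ and $n=L^3$, we have $\Riid_n\le r$ and $\Gamma(r,\cE_{d_i}(0))\le r$ for all $i$. Yet every policy, at every sample size, has regret at least $1/6$ under some $\cE_{d_i}(0)$.
\end{proposition}

\section{Open questions and concluding remarks}

Up to logarithms, a data-driven problem in a heterogeneous environment splits into an i.i.d.\ learning problem and a deterministic correction problem, and the value of the latter is determined by pairs of distributions.

Several questions remain. Our algorithm for the correction is efficient only when the decisions and outcomes can be listed, so combinatorial decision spaces call for other methods. The proof gives $C_0=26{,}000$, which we have not tried to improve; the map \eqref{eq:T} does not depend on this constant and attains the best additive term for each instance. We do not know the optimal powers of $L$ and $\log n$ in Theorem~\ref{thm:adapt}. Finally, we use convexity throughout, which excludes classes such as the product distributions of auction theory.

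\appendix

\section{Preliminary results}\label{app:prelim}

Policies and correction maps are universally measurable kernels, a class closed under composition \citep[Chapter~7]{BS}. The space $\Delta(\X)$ is compact and metrizable in the weak topology. The function $\G$ is Borel, and it is upper semicontinuous in $\rho$ by Fatou's lemma and the portmanteau theorem.

We use the fact that a Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selection \citep[Theorem~18.18]{Kechris}. In particular, $\opt$ is Borel and there is a Borel choice of an optimal decision for each $\mu$. We fix one.

\begin{lemma}\label{lem:meas}
The minimum in \eqref{eq:T} is attained, and there is a universally measurable selection.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:meas}}]
Let $\Phi(x,\rho,\theta)$ be the expression in braces in \eqref{eq:T}, with $\theta=(\mu,\nu)$. It is Borel, and lower semicontinuous in $\rho$. For nonempty closed $F\subset\Delta(\X)$, the minimum $v_F(x)=\min_{\rho\in F}\sup_{\theta\in\cE}\Phi(x,\rho,\theta)$ is therefore attained.

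By compactness, $v_F(x)>t$ if and only if there are finitely many $\theta_1,\dots,\theta_k\in\cE$ for which $\{\rho\in F:\max_i\Phi(x,\rho,\theta_i)\le t\}$ is empty. For fixed $k$, emptiness is a Borel condition on $(x,\theta_1,\dots,\theta_k)$ by the fact above. Hence $\{v_F>t\}$ is analytic and $v_F$ is universally measurable. The closed set of minimizers in \eqref{eq:T} meets $F$ exactly when $v_F(x)=v_{\Delta(\X)}(x)$. The Kuratowski--Ryll-Nardzewski theorem \citep[Theorem~12.13]{Kechris} now gives the selection.
\end{proof}

\section{Proofs for Section~\ref{sec:reduction}}

Write $\omega=\omega(\cE)$. By \eqref{eq:J}, if $(\mu,\nu)\in\cE$ and $x$ is optimal for $(\mu+\nu)/2$, then
\begin{equation}\label{eq:mid}
\Reg(x,\mu)+\Reg(x,\nu)\le2\omega .
\end{equation}

\begin{lemma}[One noisy bit]\label{lem:bit}
Let $(\mu_0,\nu_0),(\mu_1,\nu_1)\in\cE$ and set $(\mu_q,\nu_q)=(1-q)(\mu_0,\nu_0)+q(\mu_1,\nu_1)$. If $Q$ has density $6q(1-q)$ on $[0,1]$, then for every $\eta\in(0,1]$,
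\[
V(\mu_Q)\le(1+\eta)V(\nu_Q)+500\,\omega/\eta .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bit}}]
Let $z_q=(\mu_q+\nu_q)/2$ and $u_q=\mu_q-\nu_q$, and let $x_q$ be optimal for $z_q$. Define
\[
\varphi(q)=\Reg(x_{1/2},z_q),\qquad s(q)=\G(x_q,z_1-z_0)-\G(x_{1/2},z_1-z_0).
\]
The function $\varphi$ is nonnegative, convex and Lipschitz, and $s(q)$ is a subgradient at $q$. Thus $s$ is nondecreasing and $s=\varphi'$ almost everywhere. Also $s(1/2)=0$ and $\E\varphi(Q)=V(z_Q)$.

\smallskip
\textit{Step 1: Reduction to the exposure $\G(\cdot,u_q)$.} We have
\[
\opt(\mu_q)-\opt(\nu_q)-\G(x_q,u_q)=\Reg(x_q,\mu_q)-\Reg(x_q,\nu_q),
\]
which lies in $[-2\omega,2\omega]$ by \eqref{eq:mid}. Apply this at $Q$ and at $1/2$. Since $\E u_Q=u_{1/2}$,
\begin{equation}\label{eq:step1}
V(\mu_Q)-V(\nu_Q)\le\E\big[\G(x_Q,u_Q)-\G(x_{1/2},u_Q)\big]+4\omega .
\end{equation}

\textit{Step 2: Curvature controls the change in exposure.} Fix $q\in(0,1)$ and let $p,p'$ lie between $1/2$ and $q$. Then $2p-q$ lies between $1-q$ and $q$, and
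\[
\big(z_p+\tfrac14u_q,\;z_p-\tfrac14u_q\big)=\tfrac12(\mu_q,\nu_q)+\tfrac12(z_{2p-q},z_{2p-q})\in\cE .
\]
This pair has midpoint $z_p$, so \eqref{eq:mid} gives $\G(x_{p'},z_p+\frac14u_q)\le\G(x_p,z_p+\frac14u_q)+2\omega$. Rearranging,
\[
\G(x_{p'},u_q)-\G(x_p,u_q)\le8\omega+4\Reg(x_{p'},z_p)\stackrel{(a)}{\le}8\omega+4(p'-p)\big(s(p')-s(p)\big),
\]
where $(a)$ follows from the identity $\Reg(x_{p'},z_p)+\Reg(x_p,z_{p'})=(p'-p)(s(p')-s(p))$. Summing over $N$ equal steps from $1/2$ to $q$ yields
\begin{equation}\label{eq:step2}
\G(x_q,u_q)-\G(x_{1/2},u_q)\le8N\omega+\frac4N\,\big(q-\tfrac12\big)s(q).
\end{equation}
Note that $(q-\frac12)s(q)\ge0$.

\smallskip
\textit{Step 3: Averaging.} Let $v(q)=q(1-q)$ and $\kappa=6/\eta$, and use \eqref{eq:step2} with $N(q)=\lceil\kappa/v(q)\rceil$. Then $\E N(Q)\le6\kappa+1$ and $1/N(q)\le v(q)/\kappa$. Moreover,
\begin{align*}
\E\big[v(Q)(Q-\tfrac12)s(Q)\big]&=6\int_0^1v(q)^2(q-\tfrac12)\varphi'(q)\,dq
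\stackrel{(b)}{=}\E\Big[\varphi(Q)\big(4(Q-\tfrac12)^2-v(Q)\big)\Big]\\
&\le V(z_Q)\stackrel{(c)}{\le}\tfrac12\big(V(\mu_Q)+V(\nu_Q)\big)+\omega .
\end{align*}
Here $(b)$ is an integration by parts, using $v(0)=v(1)=0$ and $v'(q)=-2(q-\frac12)$. Inequality $(c)$ uses the convexity of $\opt$ at $z_Q$ and $J(\mu_{1/2},\nu_{1/2})\le\omega$. Substituting in \eqref{eq:step1},
\[
V(\mu_Q)-V(\nu_Q)\le\frac2\kappa\big(V(\mu_Q)+V(\nu_Q)\big)+\Big(48\kappa+12+\frac4\kappa\Big)\omega .
\]
Hence $(1-\frac\eta3)V(\mu_Q)\le(1+\frac\eta3)V(\nu_Q)+301\,\omega/\eta$. The claim follows because $1-\frac\eta3\ge\frac23$ and $1+\frac\eta3\le(1+\eta)(1-\frac\eta3)$.
\end{proof}

\begin{lemma}[Finitely many scenarios]\label{lem:bisect}
Let $(\mu_j,\nu_j)\in\cE$ for $j\in[m]$, where $m\ge2$, and let $U$ be uniform on $[m]$. With $C_0=26{,}000$, for every $\eta\in(0,1]$,
\[
V(\mu_U)\le(1+\eta)V(\nu_U)+\frac{C_0\log m}{\eta}\,\omega+\frac1m .
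\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bisect}}]
For $h\in\Delta([m])$, write $(\mu_h,\nu_h)=\sum_jh_j(\mu_j,\nu_j)\in\cE$.

\smallskip
\textit{Step 1: A bisection martingale.} Given $h$, let $j^*$ index a largest coordinate. Let $S_0$ be an inclusion-maximal subset of $[m]\setminus\{j^*\}$ with $h(S_0)\le1/2$, and let $S_1=[m]\setminus(S_0\cup\{j^*\})$. Ties are broken in a fixed order. If $S_1$ is nonempty, maximality gives $h(S_0)>1/2-h_{j^*}$. So in all cases $h(S_1)\le1/2$.

For $a\in\{0,1\}$, let $h^a$ put mass $2h_j$ on each $j\in S_a$ and the remaining mass on $j^*$. Then $h=(h^0+h^1)/2$. We move to $h'=(1-Q)h^0+Qh^1$, with a fresh copy of $Q$. Starting from the uniform vector, this defines a martingale $(h(t))_{t\ge0}$.

Apply Lemma~\ref{lem:bit} conditionally at each step, to the pairs $(\mu_{h^a},\nu_{h^a})$. The expected increments of $\opt$ telescope, so for every $\tau$,
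\begin{equation}\label{eq:tele}
V(\mu_{h(\tau)})\le(1+\eta)V(\nu_{h(\tau)})+500\,\tau\omega/\eta .
\end{equation}

\textit{Step 2: Convergence to a vertex.} Let $\Psi(h)=\sum_j\sqrt{h_j}-\max_j\sqrt{h_j}$, so that $\Psi(h)\ge1-\max_jh_j$. In one step, each coordinate other than $j^*$ is multiplied by $2Q$ or by $2(1-Q)$. Therefore
\[
\E[\Psi(h')\mid h]\le\sum_{j\ne j^*}\E\Big[\sqrt{h'_j}\;\Big|\;h\Big]=\E\sqrt{2Q}\cdot\Psi(h)=\frac{24\sqrt2}{35}\,\Psi(h)\le e^{-0.03}\,\Psi(h).
\]
Take $\tau=\lceil50\log m\rceil\le52\log m$. Since $\Psi(h(0))\le\sqrt m$, we get $\E[1-\max_jh_j(\tau)]\le1/m$.

\smallskip
\textit{Step 3: Conclusion.} By convexity, $\opt(\nu_h)\le\sum_jh_j\opt(\nu_j)$, so $V(\nu_{h(\tau)})\le V(\nu_U)$. Playing the optimal decision for $\mu_{j^*}$ shows that $\opt(\mu_h)\ge\sum_jh_j\opt(\mu_j)-(1-h_{j^*})$, so $V(\mu_U)\le V(\mu_{h(\tau)})+1/m$. Combine both bounds with \eqref{eq:tele}.
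\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:voi}}]
Draw $m$ independent copies $(\mu_j,\nu_j)$ of $(\bm\mu,\bm\nu)$, with averages $\bar\mu$ and $\bar\nu$. Apply Lemma~\ref{lem:bisect} to each realization and take expectations:
\[
\E\,\opt(\bm\mu)-\E\,\opt(\bar\mu)\le(1+\eta)\big(\E\,\opt(\bm\nu)-\E\,\opt(\bar\nu)\big)+\frac{C_0\log m}{\eta}\,\omega+\frac1m .
\]
By Jensen's inequality, $\E\,\opt(\bar\nu)\ge\opt(\E\bm\nu)$. Next, draw $\xi_j\sim\mu_j$ independently. The $\xi_j$ are i.i.d.\ with law $\E\bm\mu$, and their empirical measure $\hat\mu_m$ has conditional mean $\bar\mu$. Hence $\E\,\opt(\bar\mu)\le\E\,\opt(\hat\mu_m)\le\opt(\E\bm\mu)+\beta_m$, and the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $x$. Consider $\E[\Reg(\rho,\bm\mu)-(1+\eta)\Reg(x,\bm\nu)]$ as a function of $\rho$ and of the law of $(\bm\mu,\bm\nu)$, which ranges over the finitely supported laws on $\cE$. It is affine in each argument and lower semicontinuous in $\rho$ on the compact set $\Delta(\X)$. Under these conditions the minimum and the supremum can be exchanged \citep[Theorem~2]{Fan}. The value of \eqref{eq:T} therefore equals
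\[
\sup_{(\bm\mu,\bm\nu)}\big\{V(\bm\mu)-(1+\eta)\,\E\,\Reg(x,\bm\nu)\big\}\le\sup_{(\bm\mu,\bm\nu)}\big\{V(\bm\mu)-(1+\eta)V(\bm\nu)\big\}.
\]
Proposition~\ref{prop:voi} gives \eqref{eq:main}. The bound in Remark~\ref{rem:first} follows instead from $V(\bm\mu)-V(\bm\nu)\le2\sup_\cE|\opt(\mu)-\opt(\nu)|$.

For the converse, let $(\mu,\nu)\in\cE$ and let $x$ be optimal for $\nu$. Applying the hypothesis to $(\mu,\nu)$ and to $(\nu,\nu)$ shows that $T'(x)$ has regret at most $B$ under both $\mu$ and $\nu$. By \eqref{eq:J}, $J(\mu,\nu)\le B$.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

We begin with an observation used in all lower bounds. Given a policy $\pi$ and $(\mu,\nu)\in\cE$, let $\rho_\nu$ be the law of its decision on i.i.d.\ samples from $\nu$. Both $\mu$ and $\nu$ are admissible futures for this history, so
\begin{equation}\label{eq:lb}
\R_n^\pi(\cE)\ge\max\{\Reg(\rho_\nu,\mu),\Reg(\rho_\nu,\nu)\}\ge J(\mu,\nu).
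\end{equation}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:saa}}]
The lower bound is \eqref{eq:lb}. The SAA decision $\hat x$ satisfies $\opt(\bar\nu)\le\E\,\opt(\hat\nu_n)=\E\,\G(\hat x,\hat\nu_n)$, so $\E\,\Reg(\hat x,\bar\nu)\le\E\,\G(\hat x,\hat\nu_n-\bar\nu)\le\sqrt{D/n}$. Likewise $\beta_m\le\sqrt{D/m}$. By convexity, $(\mu,\bar\nu)\in\cE$. Apply \eqref{eq:main} to this pair with $\eta=1$ and $m=\lceil D/\omega^2\rceil$, or let $m\to\infty$ if $\omega=0$.
\end{proof}

For Theorem~\ref{thm:minimax}, we need to bound the bias $\beta_m$ and to run an i.i.d.\ policy on samples that are not identically distributed.

\begin{lemma}\label{lem:bias}
For every $n\ge1$, $\beta_{2n}\le\log_2(16n)\,\Riid_n$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Let $m=2n$, fix $P\in\cP$, and let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ from $P$. For $S\subset[m]$, define the random probability measure $P_S=P+\frac1m\sum_{j\in S}(\delta_{\zeta_j}-P)$. The quantity $\E\,\opt(P_S)$ depends only on $|S|$; call it $H(|S|)$. We must bound $H(m)-H(0)$.

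To sample from $P_{[k]}$, draw a uniform label $j\in[m]$, and output $\zeta_j$ if $j\le k$ and a fresh draw from $P$ otherwise. Take $n$ samples and let $S$ be the set of labels in $[k]$ that occur. Then $S$ is independent of the $\zeta_j$, and $\E|S|\le k/2$. Given the labels and the samples, the conditional mean of $P_{[k]}$ is $P_S$. So no policy has expected reward above $\E H(|S|)$, and
\[
H(k)-\E H(|S|)\le\Riid_n .
\]
Let $(k_t)$ be the Markov chain with transitions $k\mapsto|S|$ and $k_0=m$. It is absorbed at $0$, and $\mathbb P(k_t>0)\le\E k_t\le m2^{-t}$. Summing the last display along the chain,
\[
H(m)-H(0)\le\Riid_n\sum_{t\ge0}\min\{1,m2^{-t}\}\le(\log_2m+3)\,\Riid_n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:resample}
Let $\pi$ be a policy on $n$ samples with i.i.d.\ regret at most $\alpha$, and let $\xi_i\sim\nu_i$, $i\in[4n]$, be independent. Let $X$ be the decision of $\pi$ on $n$ points drawn from these data uniformly with replacement. There is a random convex combination $\tilde\nu$ of the $\nu_i$ such that $\E\,\Reg(X,\tilde\nu)\le2\alpha+2\beta_{2n}$.
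\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:resample}}]
Draw $2n$ independent uniform indices in $[4n]$, the first $n$ being those given to $\pi$. Let $I$ be uniform among the subsets of size $2n$ that contain all of them. Write $\hat P$, $\hat P_I$ and $\hat P_{I^c}$ for the empirical measures of all the data and of the two halves. Set $\tilde\nu=\frac1{2n}\sum_{i\notin I}\nu_i$.

First condition on the data. The resampled points are i.i.d.\ from $\hat P$, so $\E\,\Reg(X,\hat P)\le\alpha$. Given $I$, each drawn index is uniform on $I$ by symmetry, so the empirical measure of the $2n$ resampled points has conditional mean $\hat P_I$. Jensen's inequality gives $\E\,\opt(\hat P_I)\le\opt(\hat P)+\beta_{2n}$. Since $I^c$ has the same law as $I$, we obtain $\E J(\hat P_I,\hat P_{I^c})\le\beta_{2n}$. Averaging over the data as well,
\[
\E\,\Reg(X,\tilde\nu)\stackrel{(a)}{\le}\E\,\Reg(X,\hat P_{I^c})\stackrel{(b)}{\le}2\,\E\,\Reg(X,\hat P)+2\,\E J(\hat P_I,\hat P_{I^c})\le2\alpha+2\beta_{2n}.
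\]
Inequality $(a)$ is Jensen's inequality: $X$ uses no data outside $I$, so $\hat P_{I^c}$ has conditional mean $\tilde\nu$ given $(I,X)$. For $(b)$, the right-hand side equals $\E[\Reg(X,\hat P_I)+\Reg(X,\hat P_{I^c})]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
The lower bound follows from \eqref{eq:lb} and the fact that $\cE$ contains the diagonal. For the upper bound, take any $\alpha>\Riid_n$ and let $X,\tilde\nu$ be as in Lemma~\ref{lem:resample}. By convexity, $(\mu,\tilde\nu)\in\cE$. Theorem~\ref{thm:main} with $\eta=1$ and $m=2n$ gives
\[
\E\,\Reg(T(X),\mu)\le4\alpha+5\beta_{2n}+C_0\,\omega(\cE)\log(2n)+\frac1{2n}.
\]
Apply Lemma~\ref{lem:bias} and let $\alpha\downarrow\Riid_n$.
\end{proof}

In the next proof and in that of Proposition~\ref{prop:L}, we use that if $|\Xi|=k$, then $\Riid_n$ and $\beta_n$ are at most $\frac12\sqrt{k/n}$. Indeed, both are bounded by the worst-case expected total variation distance between $\mu$ and $\hat\mu_n$.

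\begin{proof}[\textbf{Proof of Proposition~\ref{prop:log}}]
Let $k\ge6$, $n=k^2$ and $\Xi=[k]$. Let $\X=\{x\in\Delta([k]):x_i\ge1/(2k)\ \forall i\}$ and $g(x,i)=\log(2kx_i)/\log(2k)$. Take $\cE=\cP\times\cP$, the total variation ball of radius one. Then $\Riid_n$ and $\beta_n$ are at most $n^{-1/4}$.

The average of two decisions loses at most $\log2/\log(2k)$ against either of them, at every outcome. By \eqref{eq:J}, $\omega(\cE)\le\log2/\log(2k)\le2/\log n$. Now fix the history and let the future be $\delta_U$, with $U$ uniform on $[k]$. Every policy has average regret at least
\[
V(\delta_U)=\frac{\log(k+1)-\log2}{\log(2k)}\ge\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ski}}]
If $\bar F(t)=\mathbb P(\xi>t)$, renting until $x\in[0,M]$ and then buying has expected cost $b\bar F(x)+\int_0^x\bar F(t)\,dt$. Let $a=\epsilon/2$ and $t_0=b\log(1/\epsilon)<M$. Consider the distributions on $[0,M]$ with
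\[
\bar F_+(t)=(1-a)e^{-t/b}+a,\qquad\bar F_-(t)=\max\{e^{-t/b}-a,0\}\qquad(0\le t<M).
\]
Their Kolmogorov distance is at most $\epsilon$. Since $\bar F_++\bar F_-\ge(2-a)e^{-t/b}$ on $[0,M)$, the two costs of any $x<M$ sum to at least $(2-a)b$. For $x=M$ they sum to at least $(2-a)b(1-e^{-M/b})\ge(2-a)b-2b\epsilon$.

On the other hand, $x=0$ costs $b$ under $\bar F_+$, and $x=t_0$ costs $b-ab-at_0$ under $\bar F_-$. Hence $2J\ge at_0-2b\epsilon$, which is the stated bound. The rate follows from \eqref{eq:lb} and the upper bound quoted before the proposition.
\end{proof}

\section{Proofs for Section~\ref{sec:adapt}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adapt}}]
For part 1, the decision $\rho_\nu$ in \eqref{eq:lb} has $\Reg(\rho_\nu,\nu)\le r$, so it is feasible in the definition of $\Gamma$. We turn to part 2.

\smallskip
\textit{Step 1: Grouping the radii.} For $i\in[L]$ and $0\le\ell\le\lceil\log_2n\rceil$, let $\cE_{i,\ell}$ be the union of the balls $\cE_{d_i}(\epsilon)$ that satisfy $\Gamma(r,\cE_{d_i}(\epsilon))\le2^\ell r$. Discard the empty sets. Each remaining set is a countable increasing union of models, hence a model, and $\Gamma(r,\cE_{i,\ell})\le2^\ell r$. Their number is $N\le L(\log_2n+2)$. Since $\Gamma\le1\le nr$, every ball $\cE_{d_i}(\epsilon)$ lies in some $\cE_{i,\ell}$ with
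\begin{equation}\label{eq:level}
2^\ell r\le r+2\,\Gamma\big(r,\cE_{d_i}(\epsilon)\big).
\end{equation}

\textit{Step 2: Dilution.} Let $p=2^{-\ell}$ and
\[
\cE'_{i,\ell}=\big\{\big((1-p)\nu+p\mu,\ \nu\big):(\mu,\nu)\in\cE_{i,\ell}\big\},
\]
which is again a model. Fix $(\mu,\nu)\in\cE_{i,\ell}$ and put $\lambda=(1-p)\nu+p\mu$. There is a $\rho$ with $\Reg(\rho,\nu)\le r$ and $\Reg(\rho,\mu)\le r/p$. By convexity $\Reg(\rho,\lambda)\le2r$. Hence $\omega(\cE'_{i,\ell})\le2r$.

The quantity $(1-p)\Reg(\sigma,\nu)+p\Reg(\sigma,\mu)-\Reg(\sigma,\lambda)$ does not depend on $\sigma\in\Delta(\X)$, and at $\sigma=\rho$ it is at most $2r$. Therefore
\begin{equation}\label{eq:undilute}
\Reg(\sigma,\mu)\le2^\ell\big(\Reg(\sigma,\lambda)+2r\big)\qquad\text{for all }\sigma\in\Delta(\X).
\end{equation}

\textit{Step 3: Composition.} Let $T$ be the composition, in any fixed order, of the $N$ kernels $T_{\cE'_{i,\ell},1/N}$. By Theorem~\ref{thm:main} with $m=2n$ and Lemma~\ref{lem:bias}, each satisfies \eqref{eq:main} with factor $1+1/N$ and additive term at most $CNr\log(2n)$. By integration, this also holds for randomized inputs.

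For $\mu,\nu,\lambda$ as in Step 2, use the pair $(\nu,\nu)$ for the kernels that precede the one indexed by $(i,\ell)$, the pair $(\lambda,\nu)$ for that kernel, and $(\lambda,\lambda)$ for those that follow. Since $(1+1/N)^N\le e$,
\[
\Reg(T(x),\lambda)\le e\,\Reg(x,\nu)+CN^2r\log(2n).
\]
With \eqref{eq:undilute}, we obtain for all $x$, all $(i,\ell)$ and all $(\mu,\nu)\in\cE_{i,\ell}$,
\begin{equation}\label{eq:all}
\Reg(T(x),\mu)\le2^\ell\big(e\,\Reg(x,\nu)+CN^2r\log(2n)\big).
\end{equation}

\textit{Step 4: The policy.} Take $X$ and $\tilde\nu$ from Lemma~\ref{lem:resample} with $\alpha=2r$, and let $\pi_r$ output $T(X)$. By Lemma~\ref{lem:bias}, $\E\,\Reg(X,\tilde\nu)\le Cr\log(2n)$. If the history is admissible for $\mu$ under $\cE_{d_i}(\epsilon)$, then $(\mu,\tilde\nu)\in\cE_{d_i}(\epsilon)$. Part 2 now follows from \eqref{eq:all} and \eqref{eq:level}.

For the last statement, let $r$ be the larger of $1/n$ and the i.i.d.\ regret of $\pi$. For every model $\cE$ we have $r\le\R_n^\pi(\cE)+1/n$, and $\Gamma(r,\cE)\le\R_n^\pi(\cE)$ by part 1. Apply part 2.
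\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:L}}]
Let $\Xi=\{*,0,1,\dots,L\}$, and let the decisions be the subsets $S\subset[L]$. Set $g(S,*)=0$, $g(S,0)=|S|/L$ and $g(S,i)=\ind\{i\notin S\}$ for $i\in[L]$, so that
\[
\G(S,\mu)=\sum_{j\in S}\frac{\mu(0)}L+\sum_{j\in[L]\setminus S}\mu(j).
\]
Then $\Riid_n\le\frac12\sqrt{(L+2)/n}\le r$. Let $d_i(\mu,\nu)=\sum_{\xi\notin\{*,i\}}|\mu(\xi)-\nu(\xi)|$. If $d_i(\mu,\nu)=0$ and $S$ is optimal for $\nu$, then $S\setminus\{i\}$ treats every $j\ne i$ optimally under both distributions and loses at most $1/L$ on $i$. Thus $\Gamma(r,\cE_{d_i}(0))\le r$.

Now let the history be i.i.d.\ from $\nu=\frac12\delta_0+\frac12\delta_*$. Let $a_i$ be the probability that a given policy includes $i$ in $S$, and let $\bar a$ be the average of the $a_i$. The regret against $\nu$ is $(1-\bar a)/2$. The future $\frac12\delta_0+\frac12\delta_i$ is admissible under $\cE_{d_i}(0)$, and the regret against it is at least $a_i(\frac12-\frac1{2L})\ge a_i/4$. Finally, $\max\{(1-\bar a)/2,\ \bar a/4\}\ge1/6$.
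\end{proof}

\end{document}
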